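\documentclass[a4paper,11pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\jap}[1]{\langle #1 \rangle}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ze}{\mathbb{Z}}
\newcommand{\Ha}{\mathsf{H}}
\newcommand{\TV}{\mathsf{V}}
\newcommand{\Fo}{\mathsf{F}}
\newcommand{\Er}{\mathsf{E}}
\newcommand{\Wo}{\mathsf{W}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title[Quantization under relaxed Haar bounds]
{Quantization under relaxed Haar bounds:\\ a threshold at the factor two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nakamura showed that a real signal of length $M=2^N$ has an integer
quantization with optimal Haar coefficient errors, and that its Fourier error
at the frequencies $1,\dots,K<M/2$ is $O(NK/M)$. We study the least possible
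worst-case Fourier error when the Haar bounds are relaxed by a fixed factor
$\lambda\geq1$ and a uniform error $A\geq1$ is allowed. For $\lambda<2$ it
equals $(K/M)((2-\lambda)\log_2(M/K)+O(1))$. For $\lambda=2$, and for
$\lambda>2$ with $A=1$, it has order $\sqrt K/M$ once $K$ exceeds a constant.
For $\lambda>2$, $A>1$ and $K\leq cM/N^3$, it lies between $\exp(-CM/K)$ and
$\exp(-cM/(N^2K))$.
\end{abstract}

\maketitle

\section{Introduction}

A quantizer can gain accuracy at low frequencies by moving its error to high
frequencies. For bandlimited signals on the line, Sigma-Delta schemes make the
error exponentially small in the oversampling ratio \cite{Gu,DGK}, and faster
decay is impossible (see, e.g., \cite{KW}). For finite signals these schemes
leave boundary terms, and polynomial bounds are proved in \cite{BPY,GKK}.
Nakamura \cite{Na} took a different route. He optimized the errors of all Haar
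coefficients, and deduced a Fourier bound from them. Here we ask how far that
bound can be improved, and how much Haar accuracy an improvement costs. The
answer changes abruptly when the Haar errors are allowed to be exactly twice
the optimal ones.

Let $M=2^N$ and $\Omega=\{1,\dots,M\}$. Signals are elements of
$X=\re^\Omega$, and quantized signals are elements of $X_Q=\ze^\Omega$.
A \textit{dyadic interval}\/ is a subset of $\Omega$ of the form
$I=(j2^k,(j+1)2^k]\cap\ze$ with integers $j,k\geq0$. If $|I|\geq2$, its left
and right halves are $I_-$ and $I_+$. We put
\[
\TV f[I]=\sum_{n\in I}f[n],\qquad \Delta f[I]=\TV f[I_+]-\TV f[I_-].
\]
These are the Haar coefficients without their normalization. In the notation
of \cite{Na}, $\Ha f[0,1]=2^{-N}\TV f[\Omega]$ and
$\Ha f[k,j]=2^{-N+(k-1)/2}\Delta f[I]$, where $I$ is the $j$-th dyadic
interval of length $2^{N-k+1}$. The Fourier coefficients
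\[
\Fo f[\xi]=\frac1M\sum_{n=1}^M e^{-2\pi i\xi n/M}f[n]
\]
agree with those of \cite{Na} up to factors of modulus one. As the signals are
real, negative frequencies need no separate treatment.

Let $1\leq\lambda<\infty$ and $1\leq A\leq\infty$. We call $g\in X_Q$ a
\textit{$(\lambda,A)$-quantization}\/ of $f\in X$ if
\begin{equation}\label{eq-adm}
|\TV(f-g)[\Omega]|\leq\frac\lambda2,\qquad
|\Delta(f-g)[I]|\leq\lambda,\qquad \|f-g\|_\infty\leq A
\end{equation}
for all dyadic $I$ with $|I|\geq2$. Theorems 1 and 3 of \cite{Na} give every
$f$ a $(1,1)$-quantization, which is unique for almost every $f$ and satisfies
\begin{equation}\label{eq-Na}
|\Fo(f-g)[\xi]|\leq\frac{\pi^2}{4}\,\frac{N\xi}{M},\qquad 1\leq\xi\leq M/2.
\end{equation}
For an integer $1\leq K<M/2$, the best bound that can be guaranteed on the
first $K$ frequencies is
\[
\Er_{\lambda,A}(K)=\sup_{f\in X}\ \min_{g}\ \max_{1\leq\xi\leq K}
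|\Fo(f-g)[\xi]|,
\]
where $g$ runs over the $(\lambda,A)$-quantizations of $f$. Our main result is
the following.

\begin{thm}\label{thm-main}
There are constants $c,C,K_0>0$, depending only on $\lambda$ and $A$, such
that the following holds for all $N$ and $1\leq K<M/2$.
\begin{enumerate}
\item[(a)] If $\lambda<2$, then, with an absolute implied constant,
\[
\Er_{\lambda,A}(K)=\frac KM\Bigl((2-\lambda)\log_2\frac MK+O(1)\Bigr).
\]
\item[(b)] If $\lambda=2$, or if $\lambda>2$ and $A=1$, then
\[
c\,\frac{\sqrt K}{M}\leq\Er_{\lambda,A}(K)\leq C\,\frac{\sqrt K}{M}
\qquad\text{for }K\geq K_0.
\]
\item[(c)] If $\lambda>2$ and $A>1$, then
$\Er_{\lambda,A}(K)\leq CK^{3/2}/M^2$, and
\[
\exp\Bigl(-\frac{CM}{K}\Bigr)\leq\Er_{\lambda,A}(K)\leq
\exp\Bigl(-\frac{cM}{N^2K}\Bigr)\qquad\text{for }K\leq \frac{cM}{N^3}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Smaller parameters are not feasible. If $\lambda<1$, then \eqref{eq-adm} has
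no solution when $\TV f[\Omega]=1/2$. If $A<1$ and $N$ is large, it has no
solution for the constant signal $(1-A)/2$.
\end{rem}

\begin{rem}
By (a), the factor $N$ in \eqref{eq-Na} is necessary. For fixed $\xi$ and
$N\to\infty$, the constant $\pi^2/4$ can be lowered to $1+o(1)$ and no further
(see Theorem~\ref{thm-sub}). First-order Sigma-Delta quantization, which
rounds the partial sums of $f$, has error $O(\xi/M)$ (cf.\ \cite{BPY}) and is
a $(2,1)$-quantization. Part (a) shows that no method can remove the logarithm
at a smaller fixed Haar cost.
\end{rem}

The upper bounds come from two more detailed statements. For
$1\leq\xi\leq M/2$, let
\[
\Wo(\xi)=\max\bigl\{|\Fo h[\xi]|\bigm| h\in X,\ |\Delta h[I]|\leq1
\text{ for all }I\bigr\}.
\]

\begin{thm}\label{thm-sub}
We have $\Wo(\xi)=(\xi/M)(\log_2(M/\xi)+O(1))$. If $1\leq\lambda\leq2$, every
$f\in X$ has a $(\lambda,1)$-quantization $g$ with $\|f-g\|_\infty<1$ and
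\begin{equation}\label{eq-sub}
|\Fo(f-g)[\xi]|\leq(2-\lambda)\Wo(\xi)+C\frac{\sqrt\xi}{M}
\qquad\text{for all }1\leq\xi\leq M/2.
\end{equation}
The constants are absolute. Conversely, for each such $\xi$ and
$0\leq t<2-\lambda$, there is a signal $f$ whose only
$(\lambda,\infty)$-quantization $g$ has $|\Fo(f-g)[\xi]|=t\Wo(\xi)$.
\end{thm}

Since $\|f-g\|_\infty<1$, a signal with values in $[0,1]$ is quantized here
with one bit per sample.

\begin{thm}\label{thm-super}
Let $\lambda>2$ and $A>1$. There are $c,C>0$, depending only on $\lambda$ and
$A$, such that the following holds for all $f\in X$ and $1\leq K<M/2$.
\begin{enumerate}
\item[(i)] Some $(\lambda,A)$-quantization $g$ of $f$ satisfies
$|\Fo(f-g)[\xi]|\leq CK^{3/2}/M^2$ for $1\leq\xi\leq K$.
\item[(ii)] If $K\leq cM/N^3$, $w_1\geq\dots\geq w_K\geq0$ and
$\sum w_\xi\leq cM/N^2$, then some $(\lambda,A)$-quantization $g$ of $f$
satisfies $|\Fo(f-g)[\xi]|\leq e^{-w_\xi}$ for $1\leq\xi\leq K$.
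\end{enumerate}
\end{thm}

\begin{rem}
The upper bound of order $\sqrt\xi/M$ uses known discrepancy methods
\cite{Sp,LM}. The closest result is due to Bansal and Nagarajan \cite{BN}, who
round with error $O(\sqrt j)$ in the $j$-th linear form, also under matroid
constraints. Theorem~\ref{thm-super}(ii) uses the filters of G\"unt\"urk
\cite{Gu}, the Fourier method for existence proofs (cf.\ \cite{KLP,HR}), and
the reverse Minkowski theorem \cite{RS}. The main new points are those which
locate the threshold: the exact coefficient $2-\lambda$, a signal which limits
noise shaping at $\lambda=2$ even if $A=\infty$, and Lemma~\ref{lem-free},
which produces a positive density of freely chosen bits as soon as $\lambda>2$
and $A>1$.
\end{rem}

\begin{rem}
Part (c) of Theorem~\ref{thm-main} leaves a gap. The two exponents differ by a
factor of order $N^2$, and we do not determine the order of the error for
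$K>cM/N^3$. Also, the proof of Theorem~\ref{thm-super}(ii) gives no efficient
algorithm.
\end{rem}

\section{Proof of Theorem~\ref{thm-main}}

We use Theorems~\ref{thm-sub} and \ref{thm-super}, whose proofs do not depend
on this section. Since $\xi\log_2(K/\xi)\leq K$, we have
\[
\max_{1\leq\xi\leq K}\Wo(\xi)=\frac KM\Bigl(\log_2\frac MK+O(1)\Bigr).
\]
Hence Theorem~\ref{thm-sub} gives (a), and its case $\lambda=2$ gives the
upper bound in (b). Theorem~\ref{thm-super}, with $w_\xi=cM/(N^2K)$, gives the
upper bounds in (c). Three lower bounds remain. We note that
$\TV h[I_\pm]=(\TV h[I]\pm\Delta h[I])/2$, so \eqref{eq-adm} implies by
induction that
\begin{equation}\label{eq-V}
|\TV(f-g)[I]|\leq\lambda\qquad\text{for every dyadic }I.
\end{equation}

\medskip
\noindent\textit{The lower bound in} (c).
This is the usual counting argument (cf.\ \cite{KW}). If $z\in\mathbb{C}^K$
and $|z_\xi|\leq1/(2K)$, the signal
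$f[n]=2\,\mathrm{Re}\sum_\xi z_\xi e^{2\pi i\xi n/M}$ has $\|f\|_\infty\leq1$
and $\Fo f[\xi]=z_\xi$. By \eqref{eq-V}, its quantizations satisfy
$\|g\|_\infty\leq\lambda+1$. So at most $(2\lambda+3)^M$ polydiscs of radius
$\Er_{\lambda,A}(K)$ cover a polydisc of radius $1/(2K)$. Comparing volumes,
\[
\Er_{\lambda,A}(K)\geq\frac1{2K}(2\lambda+3)^{-M/(2K)}.
\]
This suffices, because $2K\leq2^N\leq2^{M/K}$ when $K\leq M/N$.

\medskip
\noindent\textit{The lower bound in} (b) \textit{for $A=1$.}
Let $f$ be the constant $(K+1)/(2M)$. Then $g$ takes values in $\{0,1\}$, and
$S=\TV g[\Omega]$ satisfies $|S-(K+1)/2|\leq\lambda/2$. As in the classical
estimates for power sums \cite[Chapter~5]{Mo}, positivity of the Fej\'er
kernel allows us to keep only the diagonal terms in
\[
\sum_{|\xi|\leq K}\Bigl(1-\frac{|\xi|}{K+1}\Bigr)|M\,\Fo g[\xi]|^2\geq(K+1)S.
\]
The term $\xi=0$ equals $S^2$, and the other weights add up to $K$. Since
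$\Fo f[\xi]=0$ for $1\leq\xi\leq K$, we obtain
\[
KM^2\max_{1\leq\xi\leq K}|\Fo(f-g)[\xi]|^2\geq S(K+1-S)
\geq\frac{(K+1)^2-\lambda^2}{4}.
\]
Thus $\Er_{\lambda,1}(K)\geq\sqrt K/(2M)$ for $K\geq\lambda^2/2$.

\medskip
\noindent\textit{The lower bound in} (b) \textit{for $\lambda=2$.}
We use no bound on $\|f-g\|_\infty$. The signal will force one-sided bounds on
the partial sums of $g$, and we detect them with a bandlimited kernel of
matching sign.

Let $\eta=1/100$. For a large integer $\sigma$, put
\[
T(x)=\kappa\sigma\sin(\pi x)
\biggl(\frac{\sin\pi\sigma(x-\frac12)}{\pi\sigma(x-\frac12)}\biggr)^4,
\]
with $\kappa$ chosen so that $\int T=1$. As $\sigma\to\infty$, $\kappa$ tends
to a positive limit, and $|T(x)|\leq C\sigma^{-3}|x-\frac12|^{-4}$. We can
therefore fix $\sigma$ so that
\begin{equation}\label{eq-T}
(-1)^kT\geq0\ \text{ on }[k,k+1]\quad(k\in\ze),\qquad
\sum_{k\neq0}|k|\sup_{[k,k+1]}|T|\leq\eta.
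\end{equation}
The transform $\tilde T(\theta)=\int T(x)e^{2\pi i\theta x}dx$ vanishes for
$|\theta|\geq B=2\sigma+1$. Let $K\geq16B$, let $R$ be the largest power of two
with $BR\leq K$, and let $\ell=M/R$. Then $16\mid R$ and $\ell>2B$, and
Poisson summation gives
\begin{equation}\label{eq-Poisson}
\frac1\ell\sum_{n\in\ze}T(n/\ell)e^{2\pi i\xi n/M}=\tilde T(\xi/R),
\qquad|\xi|\leq M/2.
\end{equation}

We now define the signal. Let $p_j=0$ for $j\equiv0,\dots,7$ and $p_j=1/2$ for
$j\equiv8,\dots,15\pmod{16}$. Let $\Phi$ interpolate the values
$\Phi(j)=p_j-\eta\sin(\pi j/2)$, $j\in\ze$, linearly, and put
\[
F(n)=\Phi(n/\ell)+\eta\sin(\pi n/\ell),\qquad f[n]=F(n)-F(n-1).
\]
Let $g$ be a $(2,\infty)$-quantization of $f$. We extend $g$ and the family of
dyadic intervals $M$-periodically, and define $G:\ze\to\ze$ by $G(0)=0$ and
$G(n)-G(n-1)=g[n]$. For $I=(a,b]$ we have
\[
\Delta g[I]=G(a)-2G\bigl(\tfrac{a+b}2\bigr)+G(b),
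\]
and likewise for $f$ and $F$. Since $\Delta g[I]$ is an integer,
\begin{equation}\label{eq-sign}
\Delta f[I]<0\ \Rightarrow\ \Delta g[I]\leq1,\qquad
\Delta f[I]>0\ \Rightarrow\ \Delta g[I]\geq-1.
\end{equation}

We call $[j\ell,(j+1)\ell]$ the $j$-th \textit{cell}\/ and write
$G_j=G(j\ell)$. Let $m_j=\min(G_j,G_{j+1})$ for even $j$, and
$m_j=\max(G_j,G_{j+1})$ for odd $j$. On an even cell, $F$ is strictly concave.
For a dyadic interval $(a,b]$ in this cell, \eqref{eq-sign} and integrality
give $G(\frac{a+b}2)\geq\min(G(a),G(b))$. On an odd cell, $F$ is strictly
convex and the symmetric statement holds. By repeated bisection,
\begin{equation}\label{eq-cell}
(-1)^j(G-m_j)\geq0\qquad\text{on the $j$-th cell}.
\end{equation}

Next we claim that
\begin{equation}\label{eq-gadget}
\max(m_0,m_2)\geq\min(m_1,m_3).
\end{equation}
Otherwise there is an integer $k$ with $m_0,m_2\leq k<m_1,m_3$. If
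$G_2\leq k$, then $G_1>k$, and hence $G_0\leq k$. So
$G_0-2G_1+G_2\leq-2$, which contradicts \eqref{eq-sign} because
$\Delta f[(0,2\ell]]=2\eta$. If $G_2>k$, then $G_3\leq k$, and hence $G_4>k$.
So $G_2-2G_3+G_4\geq2$, which contradicts \eqref{eq-sign} because
$\Delta f[(2\ell,4\ell]]=-2\eta$. This proves \eqref{eq-gadget}. The same proof
works with all indices shifted by a multiple of $8$.

Put $y_j=m_j-p_j$. By \eqref{eq-gadget} and its shift by $8$, the numbers
\[
\max(y_0,y_2)-\min(y_9,y_{11}),\qquad \max(y_8,y_{10})-\min(y_1,y_3)
\]
have a nonnegative sum. Both lie in $\frac12+\ze$. Hence there are an even $j$
and an odd $j'$ in $\mathcal J=\{0,1,2,3,8,9,10,11\}$ with
$y_j-y_{j'}\geq1/2$.

We compare $y_j$ with the average
\[
Y_j=\frac1\ell\sum_{n\in\ze}T(n/\ell-j)\,(G(n)-F(n)),
\]
which converges since $G$ grows at most linearly. By \eqref{eq-V},
$|G_{k+1}-G_k|<3$ for all $k$, so $|m_k-m_j|\leq4|k-j|$. For $j\in\mathcal J$
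we have $|F-p_j|\leq2\eta$ on the $j$-th cell, and $|F-p_j|\leq1$ everywhere.
Thus \eqref{eq-cell} shows that on the $k$-th cell
\[
(-1)^k(G-F-y_j)\geq
\begin{cases}-2\eta,&k=j,\\-5|k-j|,&k\neq j.\end{cases}
\]
Together with \eqref{eq-T}, and \eqref{eq-Poisson} for $\xi=0$, this gives
\[
(-1)^j(Y_j-y_j)\geq-2\eta(1+\eta)-5\eta>-\tfrac1{10},\qquad j\in\mathcal J.
\]
So $Y_j-Y_{j'}\geq3/10$ for the pair found above, and
$|Y_{k+1}-Y_k|\geq1/40$ for some $0\leq k\leq10$. This argument applies to each
of the $R/16$ periods of $F$. Therefore
\begin{equation}\label{eq-osc}
\frac1R\sum_{k=0}^{R-1}|Y_{k+1}-Y_k|^2\geq\frac1{160^2}.
\end{equation}

On the other hand, Fourier inversion and \eqref{eq-Poisson} give
\begin{align*}
Y_{k+1}-Y_k&=\frac1\ell\sum_{n\in\ze}T(n/\ell)\sum_{l=1}^\ell(g-f)[n+k\ell+l]\\
&=\sum_{|\xi|<BR}\Fo(g-f)[\xi]\,\tilde T(\xi/R)
\Bigl(\sum_{l=1}^\ell e^{2\pi i\xi l/M}\Bigr)e^{2\pi i\xi k/R}.
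\end{align*}
A residue class modulo $R$ contains at most $2B$ of these frequencies. By
Parseval's identity and the Cauchy--Schwarz inequality, the left side of
\eqref{eq-osc} is at most
\[
2B\|T\|_{L^1}^2\,\ell^2\sum_{|\xi|\leq K}|\Fo(f-g)[\xi]|^2.
\]
Since $\ell\leq2BM/K$ and $|\Fo(f-g)[0]|\leq1/M$, we conclude that
\[
\sum_{\xi=1}^K|\Fo(f-g)[\xi]|^2\geq\frac{cK^2-1}{2M^2}
\]
with an absolute $c>0$. For large $K$ this is the required bound. \qed

\section{Proof of Theorem~\ref{thm-sub}}

We begin with $\Wo(\xi)$. The Haar expansion of $h\in X$ is
\[
h=\frac{\TV h[\Omega]}M+\sum_I\Delta h[I]\,\frac{1_{I_+}-1_{I_-}}{|I|},
\]
and its coefficients can be prescribed freely. With
$c_I=\Fo(1_{I_+}-1_{I_-})[\xi]/|I|$, it follows that
\[
\Wo(\xi)=\max_{\theta\in\re}\sum_I|\mathrm{Re}(e^{i\theta}c_I)|.
\]
For $0\leq k<N$, summing geometric series gives
\[
s_k:=M\sum_{|I|=M/2^k}|c_I|=\frac{4^k(1-\cos(\pi\xi2^{-k}))}{M\sin(\pi\xi/M)}.
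\]
As $s_k\leq4^k/\xi$, the levels with $2^k\leq\xi$ contribute $O(\xi)$ to
$M\Wo(\xi)$. If $2^k>\xi$, then $s_k=\frac\pi2\xi(1+O(\xi^24^{-k}))$.
Consecutive $c_I$ on this level differ by the factor $e^{-2\pi i\xi/2^k}$, so
their arguments are evenly distributed over at least $2^k/\xi$ equally spaced
angles. The mean of $|\cos|$ over such angles is $2/\pi+O(\xi2^{-k})$. Hence
the level contributes $\xi(1+O(\xi2^{-k}))$, uniformly in $\theta$. Summation
over $k$ proves the formula for $\Wo(\xi)$.

For the last assertion of the theorem, let $h$ attain $\Wo(\xi)$, with
$\TV h[\Omega]=0$, and let $f=th$. A $(\lambda,\infty)$-quantization $g$ has
$|\TV g[\Omega]|<1$ and $|\Delta g[I]|<2$ for all $I$. If $\TV g[I]=0$, then
$\Delta g[I]$ is even, hence zero, and $\TV g[I_\pm]=0$. By induction $g=0$,
as required.

For \eqref{eq-sub} we need a lemma. We call $g\in X_Q$ a
\textit{dyadic rounding}\/ of $y\in X$ if
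\begin{equation}\label{eq-round}
\lfloor\TV y[I]\rfloor\leq\TV g[I]\leq\lceil\TV y[I]\rceil
\end{equation}
for all dyadic $I$, including single points.

\begin{lem}\label{lem-round}
Every $y\in X$ has a dyadic rounding $g$ with
$|\Fo(y-g)[\xi]|\leq C\sqrt\xi/M$ for $1\leq\xi\leq M/2$, where $C$ is
absolute.
\end{lem}

\begin{proof}
We first recall that for finitely many $v_1,v_2,\ldots\in[-1,1]^d$ there is
$\varepsilon\in\{\pm1\}^d$ with
\begin{equation}\label{eq-Spencer}
|\jap{v_j,\varepsilon}|\leq C\sqrt j\qquad\text{for all }j
\end{equation}
(cf.\ \cite[(7)]{BN}). Indeed, the theorem of Lovett and Meka \cite{LM}, with
its tolerance sent to zero, states the following. If $x_0\in[-1,1]^d$,
$t_j\geq0$ and $\sum_je^{-t_j^2/16}\leq d/16$, then some $x\in[-1,1]^d$ has at
least $d/2$ coordinates equal to $\pm1$ and satisfies
$|\jap{v_j,x-x_0}|\leq t_j\|v_j\|_2$. The choice $t_j^2=32\log_+(32j/d)$ is
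allowed. Start at $0$, and apply this repeatedly to the coordinates not yet
equal to $\pm1$. Their number $d$ is at least halved each time, so the errors
$(32d\log_+(32j/d))^{1/2}$ add up to $O(\sqrt j)$.

Now we round one binary digit at a time, as in \cite{LSV,Do}. Rounding the
partial sums of $y$ down to $2^{-N}\ze$ gives a signal $y_N$ with values in
$2^{-N}\ze$, whose interval sums differ from those of $y$ by less than
$2^{-N}$. So $y_N$ satisfies \eqref{eq-round} in place of $g$, and
$|\Fo(y-y_N)|\leq1/M$.

Suppose that $k\geq1$, and that $y_k$ has values in $2^{-k}\ze$ and satisfies
\eqref{eq-round}. Let $O$ be the set where $2^ky_k$ is odd. Working from short
intervals to long ones, pair its points so that in each dyadic $I$ all but at
most one of the points of $O\cap I$ are paired within $I$. We obtain $y_{k-1}$
by adding $\pm2^{-k}(1_{\{n\}}-1_{\{n'\}})$ for each pair $\{n,n'\}$, and
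$\pm2^{-k}1_{\{n\}}$ for the unpaired point if there is one. Its values lie in
$2^{-k+1}\ze$. The sum over $I$ is unchanged if $|O\cap I|$ is even. Otherwise
it is an odd multiple of $2^{-k}$ and moves by $2^{-k}$. So \eqref{eq-round}
persists for any choice of signs. We choose them by \eqref{eq-Spencer}, giving
the indices $2\xi-1$ and $2\xi$ to the real and imaginary parts at frequency
$\xi$. Then $|\Fo(y_k-y_{k-1})[\xi]|\leq C2^{-k}\sqrt\xi/M$, and $g=y_0$ has
the required properties.
\end{proof}

Let $\beta=2-\lambda$. We construct $y\in X$ with
$|\Delta(f-y)[I]|\leq\beta$ for all $I$, such that every dyadic rounding $g$ of
$y$ is a $(\lambda,1)$-quantization of $f$. Then
$|\Fo(f-y)[\xi]|\leq\beta\Wo(\xi)$, and Lemma~\ref{lem-round} gives
\eqref{eq-sub}. We choose the sums $\TV y[I]$ from long intervals to short
ones, maintaining
\begin{equation}\label{eq-inv}
\lfloor\TV f[I]\rfloor\leq\TV y[I]\leq\lceil\TV f[I]\rceil,\qquad
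|\TV(f-y)[I]|\leq\beta.
\end{equation}
Then $g$ is also a dyadic rounding of $f$, so that $\|f-g\|_\infty<1$.

For $I=\Omega$ we may assume, after an integer shift and possibly a change of
sign, that $s=\TV f[\Omega]\in[0,1/2]$. We put
$\TV y[\Omega]=\max(0,s-\beta/2)$. If $\TV g[\Omega]=0$, the error is
$s\leq\lambda/2$. The value $\TV g[\Omega]=1$ can occur only if $s>\beta/2$,
and then the error is $1-s<\lambda/2$.

Suppose that $\TV y[I]$ has been chosen and $|I|\geq2$. We may shift the sums
over the two halves by integers, negate both, or exchange them, doing the same
for $f$, $y$ and $g$. So we may assume that the half sums of $f$ are $a$ and
$b$, with $a\geq b\geq0$ and $a+b\leq1$. By \eqref{eq-inv}, $s=\TV y[I]$
satisfies $0\leq s\leq1$ and $|s-a-b|\leq\beta$. We define the half sums of $y$
by
\[
a'=\frac{s+d}2,\qquad b'=\frac{s-d}2,\qquad d=\min(s,\,a-b+\beta).
\]
Then $0\leq d\leq s$ and $|d-(a-b)|\leq\beta$. Hence
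$|\Delta(f-y)[I]|\leq\beta$, and $a',b'$ lie in $[0,1]$ within distance $\beta$
of $a,b$, respectively. If $b=0$, then $d=s$ and $b'=0$. If $a\in\{0,1\}$, then
$b=0$ and $s=a$, so $a'=a$. This verifies \eqref{eq-inv} for both halves.

The half sums of $g$ are $(0,0)$, $(1,0)$ or $(0,1)$. In the first two cases
$|\Delta(f-g)[I]|\leq1$. The third case requires $b'>0$, that is,
$a-b+\beta<s$. Then $|\Delta(f-g)[I]|=a-b+1<2-\beta=\lambda$. \qed

\section{Proof of Theorem~\ref{thm-super}}

Fix $0<\delta\leq1$ with $2+\delta\leq\lambda$ and $1+\delta\leq A$. For a
sequence $x$ on $\ze/m\ze$ we write
$\hat x(\xi)=\sum_jx_je^{-2\pi i\xi j/m}$. We first remove the constraints
\eqref{eq-adm} from the problem.

\begin{lem}\label{lem-free}
There are a power of two $L$ and $c>0$, depending only on $\delta$, with the
following property. Let $1\leq K\leq cM$, $m=M/(4L)$ and $f\in X$. Then there
is $x\in[-\frac12,\frac12]^m$ such that, for any $q,q'\in\{\pm1\}^m$, some
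$(2+\delta,1+\delta)$-quantization $g$ of $f$ satisfies
\begin{equation}\label{eq-free}
|\Fo(f-g)[\xi]|=\frac{\sin(\pi\xi/M)}{M}
\bigl|\hat q(\xi)+e^{-\pi i\xi/m}\widehat{q'}(\xi)-\hat x(\xi)\bigr|,
\quad1\leq\xi\leq K.
\end{equation}
\end{lem}

\begin{proof}
Let $p=\lceil16/\delta\rceil$ and $L=2^p$, and take $c\leq1/(12L)$, so that
$3K\leq m$. We use the partial sum of a Takagi-type series,
\[
\tau(n)=\sum_{k=1}^p\mathrm{dist}(2^{-k}n,\ze).
\]
It is $L$-periodic, vanishes on $L\ze$, has mean $p/4$, and satisfies
$|\tau(n)-\tau(n-1)|\leq1$. For a dyadic interval $(a,b]$ of length $2^k$,
$1\leq k\leq p$, only the $k$-th term contributes to
$\tau(a)-2\tau(\frac{a+b}2)+\tau(b)$, which therefore equals $-1$. So $\tau$
has a large mean although its dyadic second differences are bounded.

Choose $\mu$ with $|\mu|\leq1/(2M)$ and $\TV f[\Omega]-M\mu\in\ze$, and put
$F(n)=\sum_{l=1}^n(f[l]-\mu)$. On the $j$-th \textit{block}\/ $(jL,(j+1)L]$,
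$0\leq j<4m$, let $v=\alpha_j\tau$ with $|\alpha_j|\leq\delta/2$. We call a
value $u(n)$ \textit{allowed}\/ if
\[
u(n)\in F(n)+\ze,\qquad|u(n)-v(n)|\leq1/2.
\]
Choose allowed values on $\Omega$, and extend $u$ and $v$ $M$-periodically.
Then
\begin{equation}\label{eq-g}
g[n]=f[n]-\mu-u(n)+u(n-1)
\end{equation}
is integer valued. We have $|\TV(f-g)[\Omega]|\leq1/2$ and
$\|f-g\|_\infty\leq|\mu|+1+\delta/2\leq1+\delta$. The second difference of $v$
is $-\alpha_j$ on dyadic intervals inside the $j$-th block, and is zero on
longer ones. Hence $|\Delta(f-g)[I]|\leq2+\delta/2$, and $g$ is a
$(2+\delta,1+\delta)$-quantization.

Let $n_0\in(0,L)$ be a maximum point of $\tau$, so that $\tau(n_0)\geq p/4$.
For even $j$ we \textit{mark}\/ the point $n_0+jL$, and choose $\alpha_j$ with
$|\alpha_j|\tau(n_0)\leq1/2$ so that $F-v\in\frac12+\ze$ there. Then
$|\alpha_j|\leq\delta/8$, and both values $v\pm\frac12$ are allowed at the
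marked point. Let $u_0=v$ at this point, and let $u_0$ take allowed values on
the rest of the block. On such a block $|u_0|\leq1$.

On the odd blocks, from left to right, we choose $\alpha_j$ and allowed values
$u_0$ so that $|\sum_{n=1}^{(j+1)L}u_0(n)|\leq1/2$. To see that this is
possible, note that the sum over the preceding blocks has modulus at most
$L+1/2\leq3L/2$. The sums of allowed values over the block all lie in one coset
of $\ze$. They are at least $3L/2$ for $\alpha_j=\delta/2$, and at most $-3L/2$
for $\alpha_j=-\delta/2$. It remains to see that no intermediate element $z$ of
the coset is omitted. If it were, the set of $\alpha_j$ admitting a sum less
than $z$ and the set admitting a sum greater than $z$ would be nonempty closed
sets covering $[-\delta/2,\delta/2]$. They would have a common point. For this
$\alpha_j$, we pass from one choice of allowed values to the other one site at
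a time. The sum moves in unit steps and so takes the value $z$, a
contradiction.

All partial sums of $u_0$ on $\Omega$ are now bounded in terms of $\delta$.
Let $\mathcal V$ be the de la Vall\'ee Poussin kernel on $\re/\ze$ whose Fourier
coefficients are $1$ for $|\xi|\leq K$ and $0$ for $|\xi|\geq2K$. It satisfies
$\|\mathcal V\|_{L^1}\leq3$, and so
$\|\mathcal V\|_\infty+\|\mathcal V'\|_{L^1}\leq CK$ by Bernstein's inequality.
Put
\[
P(n)=\frac1M\sum_{l=1}^Mu_0(l)\,\mathcal V\Bigl(\frac{n-l}M\Bigr),\qquad
x_j=-8L\,P(n_0+4Lj).
\]
Summation by parts gives $\|x\|_\infty\leq C_\delta K/M\leq1/2$ if $c$ is
small. Since $3K\leq m$, there is no aliasing at $1\leq\xi\leq K$, and
$\hat x(\xi)=-2e^{2\pi i\xi n_0/M}\hat u_0(\xi)$.

Finally, let $u$ be obtained from $u_0$ by adding $q_j/2$ at $n_0+4Lj$ and
$q'_j/2$ at $n_0+2L+4Lj$, for $0\leq j<m$. All its values are allowed, and
\[
\hat u(\xi)=\tfrac12e^{-2\pi i\xi n_0/M}
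\bigl(\hat q(\xi)+e^{-\pi i\xi/m}\widehat{q'}(\xi)-\hat x(\xi)\bigr),
\qquad1\leq\xi\leq K.
\]
By \eqref{eq-g}, $M\,\Fo(f-g)[\xi]=(1-e^{-2\pi i\xi/M})\hat u(\xi)$, which
proves \eqref{eq-free}.
\end{proof}

Part (i) of the theorem follows at once. If $K>cM$, it is contained in
Theorem~\ref{thm-sub} with $\lambda=2$. Otherwise Lemma~\ref{lem-round},
applied to the signal $(1+x)/2$ of length $m$, gives $q\in\{\pm1\}^m$ with
$|\hat q(\xi)-\hat x(\xi)|\leq C\sqrt\xi$. We use this $q$ and $q'_j=(-1)^j$
in \eqref{eq-free}.

For part (ii), we use $q$ for a coarse approximation and $q'$ for a fine one.
In the next two lemmas $m=2^r$ with $r\geq1$, and $c_0>0$ is a sufficiently
small absolute constant. The first lemma is G\"unt\"urk's construction
\cite{Gu}, with an estimate of the boundary term.

\begin{lem}\label{lem-coarse}
For $x\in[-\frac12,\frac12]^m$ there is $q\in\{\pm1\}^m$ with
$|\hat q(\xi)-\hat x(\xi)|\leq5r$ for $1\leq\xi\leq c_0m/r$.
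\end{lem}

\begin{proof}
For $0\leq k<r$ let $n_k=1+16k^2$ and $d_k=\prod_{l\neq k}n_l/(n_l-n_k)$, where
$0\leq l<r$. By Lagrange interpolation, $\sum_kd_kP(n_k)=P(0)$ for polynomials
$P$ of degree less than $r$. We have $\prod_{l\geq1}(1+1/(16l^2))<1.11$ and,
for $k\geq1$,
\[
\prod_{l\neq k}|l^2-k^2|=\tfrac12(r-1-k)!\,(r-1+k)!\geq\tfrac12((r-1)!)^2.
\]
Hence $|d_0|\leq1.11$ and $n_k|d_k|\leq2.22$. It follows that
$\sum|d_k|\leq3/2$ and $\sum n_k|d_k|\leq3r$.

Put $v_j=0$ for $j<0$. For $j=0,\dots,m-1$ in turn, choose $q_j=\pm1$ so that
\[
v_j=x_j+\sum_kd_kv_{j-n_k}-q_j
\]
lies in $[-1,1]$. This is possible since $|x_j+\sum_kd_kv_{j-n_k}|\leq2$. With
$\theta=2\pi\xi/m$ we obtain
\[
|\hat x(\xi)-\hat q(\xi)|\leq
m\Bigl|1-\sum_kd_ke^{-i\theta n_k}\Bigr|+\sum_kn_k|d_k|.
\]
By Taylor's formula, the first term is at most
$\frac32m(16r^2\theta)^r/r!\leq\frac32(32er\theta)^r\leq\frac32$.
\end{proof}

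\begin{lem}\label{lem-fine}
Let $1\leq K\leq c_0m/r^3$, $w_1\geq\dots\geq w_K\geq0$ and
$\sum w_\xi\leq c_0m/r^2$. If $z\in\mathbb{C}^K$ and $\sum|z_\xi|^2\leq m/4$,
there is $q\in\{\pm1\}^m$ with $|\hat q(\xi)-z_\xi|\leq me^{-w_\xi}$ for
$1\leq\xi\leq K$.
\end{lem}

\begin{proof}
We use two published results. By Pr\'ekopa's theorem \cite{Pr}, a marginal of
a log-concave function is log-concave. In particular, a marginal of an even
log-concave function is largest at the origin. By the reverse Minkowski theorem
of Regev and Stephens-Davidowitz \cite{RS}, if all sublattices of a Euclidean
lattice $\Gamma$ of rank $d$ have determinant at least $1$, then
\begin{equation}\label{eq-RM}
\sum_{a\in\Gamma\setminus\{0\}}e^{-\pi t^2\|a\|^2}\leq\frac12,
\qquad t=10(\log d+2).
\end{equation}
Since $K\geq1$, a small $c_0$ forces $m$ to be large. Terms written $o(1)$
tend to zero uniformly as $m\to\infty$, and $\|\cdot\|$ and
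$\jap{\cdot,\cdot}$ are the unweighted Euclidean norm and inner product.

Let $H\subset\re^m$ be the $2K$-dimensional space of sequences with
frequencies $1\leq|\xi|\leq K$. Let $x\in H$ satisfy $\hat x(\xi)=z_\xi$, so
that $\|x\|^2\leq1/2$. Let $D$ be the Fourier multiplier $e^{-w_{|\xi|}}$, and
let $\gamma$ be the probability measure on $H$ with density proportional to
$\exp(-\pi^2\|Dy\|^2/2)$. For uniformly distributed $q\in\{\pm1\}^m$, the
formula for the Fourier transform of $\gamma$ gives
\[
J:=\mathbb{E}\exp\Bigl(-\frac1m\sum_{\xi=1}^Ke^{2w_\xi}
|\hat q(\xi)-z_\xi|^2\Bigr)=\int_H\varphi(y)\cos(\pi\jap{x,y})\,d\gamma(y),
\]
where $\varphi(y)=\prod_j\cos(\pi y_j)$. It is enough to prove $J\geq e^{-m}$.

Let $S$ be the power of two in $[10^4r^2,2\cdot10^4r^2)$, and let $d=m/S$. For
small $c_0$ we have
\begin{equation}\label{eq-d}
d\geq2rK,\qquad\sum_{\xi=1}^K(w_\xi+1)\leq d/8.
\end{equation}
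For $y\in H$ put $y'=(y_{Sj})_{0\leq j<d}$. This maps $H$ onto the space
$H'\subset\re^d$ with the same frequencies, commutes with $D$, and satisfies
$\|y\|^2=S\|y'\|^2$. Let $\psi(s)=\prod_j\cos^S(\pi s_j)$ for
$s\in(-\frac12,\frac12)^d$, and $\psi=0$ elsewhere. The function
$\psi(s)e^{\pi^2S\|s\|^2/2}$ is even and log-concave. We set
\[
Z(a)=\int_H\psi(y'-a)\,d\gamma(y),\qquad a\in\re^d,
\]
and first show that
\begin{equation}\label{eq-Z}
\sum_{a\in\ze^d\setminus\{0\}}Z(a)\leq\frac{Z(0)}8.
\end{equation}

Let $Q(a)=\min_{s\in H'}(\|s-a\|^2+\|Ds\|^2)$. The expression
$\|s-a\|^2+\|Ds\|^2-Q(a)$ is a nonnegative quadratic form in $(s,a)$. Hence
$e^{\pi^2SQ(a)/2}Z(a)$ is a marginal of an even log-concave function, and
\begin{equation}\label{eq-ZQ}
Z(a)\leq e^{-\pi^2SQ(a)/2}Z(0).
\end{equation}
The form $Q$ is diagonal in the Fourier basis. Its eigenvalues are
$e^{-2\omega_{|\xi|}}$, $-d/2<\xi\leq d/2$, where
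$\omega_\xi=\frac12\log(1+e^{2w_\xi})\leq w_\xi+1$ for $1\leq\xi\leq K$, and
$\omega_\xi=0$ otherwise.

We claim that every sublattice of $\ze^d$ has determinant at least $1$ with
respect to $4Q$. We use the standard uniqueness argument from the theory of
stable lattices \cite{St}. Consider the nonzero sublattices $\Gamma$ minimizing
$(\det_Q\Gamma)^{1/\mathrm{rank}\,\Gamma}$. Because
\[
\det\nolimits_Q(\Gamma+\Gamma')\det\nolimits_Q(\Gamma\cap\Gamma')
\leq\det\nolimits_Q\Gamma\,\det\nolimits_Q\Gamma',
\]
the sum of two minimizers is a minimizer. The cyclic shift preserves $Q$, so
some minimizer $\Gamma$ is shift invariant. The cyclotomic polynomials are
irreducible over $\mathbb{Q}$. Hence the complex span of $\Gamma$ is spanned by
the characters in a union of some of the classes $\{0\}$ and
\[
\Xi_k=\{\xi\in(-d/2,d/2]\mid\xi\text{ is an odd multiple of }2^k\},
\qquad1\leq2^k<d.
\]
We have $|\Xi_k|=d/2^{k+1}$. By monotonicity and \eqref{eq-d},
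\[
\sum_{\xi\in\Xi_k}\omega_{|\xi|}\leq2\sum_{l\geq1}\omega_{2^kl}
\leq2^{1-k}\sum_{\xi\geq1}\omega_\xi\leq\frac{|\Xi_k|}2.
\]
The ordinary determinant of $\Gamma\subset\ze^d$ is at least $1$. Thus
$(\det_Q\Gamma)^{1/\mathrm{rank}\,\Gamma}\geq e^{-1/2}>1/2$, which proves the
claim. Now \eqref{eq-RM} gives $\sum_{a\neq0}e^{-4\pi t^2Q(a)}\leq1/2$ with
$t\leq30r$. Since $\pi^2S/2\geq3\cdot4\pi t^2$, we get
$\sum_{a\neq0}e^{-\pi^2SQ(a)/2}\leq1/8$. With \eqref{eq-ZQ}, this proves
\eqref{eq-Z}.

Next we consider the probability measure $d\nu=\psi(y')\,d\gamma(y)/Z(0)$. Its
density is $e^{-\pi^2\|y\|^2/2}$ times an even log-concave function. Completing
the square and using Pr\'ekopa's theorem again, we get
\[
\int e^{\jap{b,y}}d\nu(y)\leq e^{\|b\|^2/(2\pi^2)},\qquad b\in H.
\]
In particular $\int\jap{x,y}^2d\nu\leq\|x\|^2/\pi^2$. Each coordinate
$y\mapsto y_j$ is a functional of norm $(2K/m)^{1/2}$ on $H$. So, with
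$U=\{y\in H\mid\|y\|_\infty\leq1/4\}$,
\begin{equation}\label{eq-nu}
\int\cos(\pi\jap{x,y})\,d\nu\geq\frac34,\qquad
\nu(H\setminus U)\leq2me^{-\pi^2m/(64K)}=o(1).
\end{equation}

On $U$ we use the expansion $\log\cos\pi s=-\sum_{k\geq1}b_ks^{2k}$, in which
$0<b_k=(4^k-1)\zeta(2k)/k\leq2\cdot4^k$. If $2kK<d$, the sequence $y^{2k}$ is a
trigonometric polynomial of degree less than $d$, so
$\sum_jy_j^{2k}=S\sum_j(y'_j)^{2k}$. For the other $k$, both sides lie in
$[0,16^{-k}m]$. By \eqref{eq-d},
\begin{equation}\label{eq-in}
|\log\varphi(y)-\log\psi(y')|\leq3m\,2^{-d/K}=o(1),\qquad y\in U.
\end{equation}

Outside $U$ we write $|\varphi|=\prod_{l=0}^{S-1}\varphi_l$, where $\varphi_l$
is the product of $|\cos\pi y_j|$ over $j\equiv l\pmod S$. Then
$|\varphi|\leq S^{-1}\sum_l\varphi_l^S$, and
$\varphi_0^S=\sum_{a\in\ze^d}\psi(y'-a)$. Since $\gamma$ and $U$ are shift
invariant, \eqref{eq-Z} and \eqref{eq-nu} give
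\[
\int_{H\setminus U}|\varphi|\,d\gamma\leq\int_{H\setminus U}\varphi_0^S\,d\gamma
\leq\Bigl(\frac18+o(1)\Bigr)Z(0).
\]
Combining this with \eqref{eq-nu} and \eqref{eq-in}, we obtain
$J\geq(\frac34-\frac18-o(1))Z(0)\geq Z(0)/2$.

Finally, the ball $\|y\|\leq1/4$ in $H$ has volume at least $m^{-2K}$. On this
ball $\psi(y')\geq1-\pi^2/32\geq1/2$, and the density of $\gamma$ is at least
$\frac12e^{-2\sum w_\xi}$. Hence
$J\geq\frac18m^{-2K}e^{-2\sum w_\xi}\geq e^{-m}$.
\end{proof}

We can now prove (ii). Let $m=M/(4L)=2^r$ and $x$ be given by
Lemma~\ref{lem-free}. If $c$ is small in terms of $\delta$, then $K$ and $w$
satisfy the hypotheses of Lemma~\ref{lem-fine}. Choose $q$ by
Lemma~\ref{lem-coarse}, and put
$z_\xi=e^{\pi i\xi/m}(\hat x(\xi)-\hat q(\xi))$. Then
$\sum|z_\xi|^2\leq25r^2K\leq m/4$, so Lemma~\ref{lem-fine} provides $q'$ with
$|\widehat{q'}(\xi)-z_\xi|\leq me^{-w_\xi}$. By \eqref{eq-free}, the
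corresponding quantization satisfies
\[
|\Fo(f-g)[\xi]|\leq\frac mM\,e^{-w_\xi}\leq e^{-w_\xi},\qquad1\leq\xi\leq K,
\]
as claimed. \qed

\end{document}
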